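# NON-BOREL SOLVABILITY OF THE EULER AND WEIERSTRASS CONDITIONS FOR PIECEWISE LINEAR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous, piecewise linear Lagrangian is constructed in dimension 44 for which the Euler and Weierstrass conditions of Ioffe and Rockafellar are necessary and sufficient for a fixed-endpoint minimum. It is the sum of a convex function and a double well in one velocity coordinate. Along a suitable segment of initial values, these conditions are solvable exactly on a prescribed analytic set, while the Euler condition alone is always solvable. Hence no necessary condition that implies both has, in general, a Borel set of solvable instances. For a second piecewise linear Lagrangian, strict local minimality of a given arc is not a Borel property of the endpoint cost. With rational data, in another fixed dimension, the two questions are $\Sigma^1_1$-complete and $\Pi^1_1$-complete.

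*AMS subject classification:* 49K05, 49J05, 49J52, 03E15.

## 1 Introduction

We write $W^1_1$ for the space of absolutely continuous arcs $x:[0,1]\to\mathbb R^n$, normed by $|x(0)|+\|\dot x\|_1$, and consider Bolza functionals

$$J(x)=l(x(0),x(1))+\int_0^1L(x(t),\dot x(t))\,dt. \tag{1}$$

An arc is a *strong* minimizer if it is optimal among all uniformly close arcs. It is a *weak* minimizer if it is optimal among the arcs that are uniformly close together with their derivatives. It is *strict* if these competitors have strictly larger cost. Every strong minimizer is a local minimizer in the norm of $W^1_1$.

Let $\partial$ denote the limiting proximal subdifferential. We shall use the following case of the main theorem of Ioffe and Rockafellar [14]. *Suppose that $L$ is globally Lipschitz, that $l$ is lower semicontinuous with values in $(-\infty,\infty]$, and that $x_*$ is a local minimizer of $J$ in $W^1_1$ with finite cost. Then some $p\in W^1_1$ satisfies, for almost every $t$, the Euler condition*

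$$\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in\partial L(x_*(t),\dot x_*(t))\} \tag{2}$$

*and the Weierstrass condition*

$$L(x_*(t),y)\ge L(x_*(t),\dot x_*(t))+\langle p(t),y-\dot x_*(t)\rangle\quad\text{for all }y, \tag{3}$$

*together with $(p(0),-p(1))\in\partial l(x_*(0),x_*(1))$.* At a weak minimizer, their theorem gives the same conclusions except (3).

The achievement of [14] was to obtain (2) and (3) together without convexity in the velocity. Ioffe [13], Vinter and Zheng [20] and Clarke [9] subsequently extended this to constrained velocities and weaker hypotheses. Our question concerns the conclusion. One uses a necessary condition to exchange a variational problem for a more tractable boundary value problem. For a smooth Hamiltonian system, the set of endpoints that can be joined by solutions is a countable union of compact sets. The same is true for any differential inclusion with closed graph and locally bounded convex values. Can (2) and (3) be sharpened into a condition with any comparable structure, at least for simple Lagrangians?

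We show that they cannot, even for finite data and the mildest failure of convexity. Call a function *piecewise linear* if it is built from finitely many affine functions with rational coefficients by sums, maxima and minima. Such functions are globally Lipschitz. For $a\in\mathbb R^n$ consider the problem

$$\mathcal B(a):\qquad \text{minimize }\int_0^1L(x,\dot x)\,dt\quad\text{subject to } x(0)=a,\ x(1)=0 .$$

Here transversality imposes no restriction. An *extremal* of $\mathcal B(a)$ is an admissible arc that satisfies (2) and (3) with some $p\in W^1_1$. The *relaxed problem* has $L$ replaced by its convex hull in $y$. For $y\in\mathbb R^n$ we put $y'=(y_1,\dots,y_{n-1})$, and we fix the double well

$$g(v)=\max\{|v|-1,\ \min\{1-|v|,\tfrac12\}\}.$$

It is nonnegative, vanishes exactly at $\pm1$, and equals $\frac12$ on $[-\frac12,\frac12]$. Recall that an *analytic* set is a continuous image of a Polish space, or empty, and that some analytic subsets of $[0,1]$ are not Borel [15, §14].

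**Theorem 1** *Let $n=44$. There are a piecewise linear Lagrangian*

$$L(x,y)=F(x,y')+g(y_n),\qquad F\text{ convex}, \tag{4}$$

*whose extremals are exactly its global minimizers, and a rational affine map $a:\mathbb R^2\to\mathbb R^n$, with the following property. For every analytic set $A\subset[0,1]$ there is $c\in[0,1]$ such that, for each $s\in[0,1]$, these statements are equivalent:*

*(a) $\mathcal B(a(s,c))$ has an extremal;*

*(b) it has a local minimizer in the norm of $W^1_1$;*

*(c) it has a global minimizer;*

*(d) $s\in A$.*

*Moreover, for every $s\in[0,1]$ the infimum is zero, the relaxed problem has a minimizer, and there is a weak minimizer satisfying the Euler condition (2).*

This is the worst possible behavior: for every globally Lipschitz $L$, the set of $a$ admitting an extremal is analytic (Proposition 4). The last assertion of the theorem shows that all the complexity enters with the Weierstrass condition.

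**Corollary 1** *In Theorem 1, take $A$ not Borel, and consider the problems $\mathcal B(a(s,c))$, $s\in[0,1]$.*

*(a) Any condition that holds at global minimizers and implies (2) and (3) is solvable for a non-Borel set of values of $s$.*

*(b) No Borel map $s\mapsto x_s\in W^1_1$ returns an extremal whenever one exists.*

*(c) There is no Borel set $B\subset[0,1]\times C([0,1],\mathbb R^n)$ whose sections $B_s$ are $\sigma$-compact, consist of extremals, and are nonempty whenever a minimizer exists.*

Thus a Borel refinement of (2) and (3) cannot always reduce the candidates to a countable or $\sigma$-compact family, even if it is allowed to discard all minimizers but one. By (b), no pointwise convergent sequence of Borel approximation schemes can always find an extremal when there is one.

A different kind of improvement would be to supplement (2) and (3) by further tests on a *given* arc until strict minimality is characterized. No Borel test accomplishes this.

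**Theorem 2** *Let $n=44$, and let $a(s,c)$ and the assignment $A\mapsto c$ be as in Theorem 1. There is a positively homogeneous, piecewise linear Lagrangian $\hat L$ with the following property. Let $\hat J_a$ be the functional (1) with Lagrangian $\hat L$ and endpoint cost*

$$l_a(\alpha,\beta)=|\alpha'-\alpha_na'|_1+|\beta'|_1,\qquad a=a(s,c).$$

*The zero arc minimizes $\hat J_a$ globally for every $s\in[0,1]$. If $s\notin A$, it is the only global minimizer. If $s\in A$, it is not even a strict weak minimizer.*

The number $c$ is in general irrational. With rational data the same phenomena take an effective form.

**Theorem 3** *For some $n$ there are piecewise linear Lagrangians $L$, of the form (4), and $\hat L$, positively homogeneous, and a computable sequence $a_e\in\mathbb Q^n$, such that:*

*(a) the set of $e\in\mathbb N$ for which $\mathcal B(a_e)$ has an extremal, or equivalently a global minimizer, is $\Sigma^1_1$-complete;*

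*(b) the set of $e$ for which zero is a strict weak, or equivalently strict strong, minimizer of $\hat J_{a_e}$ is $\Pi^1_1$-complete.*

The closest earlier results known to us concern decidability. For control systems see the survey [5] and, for linear systems, [10, 11]. Infinitely many steps of a computation are compressed into bounded time by Brihaye et al. [7], who prove undecidability for hybrid automata. Asarin and Maler [3] and Bournez [6] use such compression to reach the arithmetical and hyperarithmetical hierarchies with piecewise constant vector fields. The sets in Theorem 3 lie beyond both hierarchies, and Theorem 1 does not depend on any model of computation. We know of no earlier non-Borel example in the calculus of variations with piecewise linear or semialgebraic data. Theorem 1 also contrasts with the existence theorem of Cellina and Colombo [8], where the dependence on the state is concave.

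The proof has three ingredients. First, analytic sets are described by infinite sequences obeying a polyhedral rule and one *strict* inequality. The device of a guessed bound that enforces "infinitely often" comes from the theory of fairness and countable nondeterminism [2, 12], which is also the source of $\Sigma^1_1$-completeness for real-time logics [1]. Second, a convex differential inclusion is forced to pass cyclically through prescribed faces. Here we use Balas's convex hull description of a disjunction [4], and a chattering motion reminiscent of Robbins's [17]. Third, the double well supplies binary choices and, through the classical sawtooth example [21], the strict inequality. The final section isolates this mechanism and gives a differentiable, superlinear variant.

## 2 Chains and Analytic Sets

Put $I=[0,1]$. A *rule* is a union $\Gamma=\Gamma_1\cup\dots\cup\Gamma_q\subset I^m\times I^m$ of nonempty rational polytopes. A *chain* from $\xi$ is an infinite sequence $\xi^0=\xi,\xi^1,\dots$ with $(\xi^\nu,\xi^{\nu+1})\in\Gamma$ for all $\nu$. The chain is *positive* if its last coordinate satisfies $\xi^\nu_m>0$ for all $\nu\ge1$.

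**Lemma 1** *For every analytic $A\subset I$ there is a finite or infinite list $D_1,D_2,\dots$ of closed dyadic squares in $I^2$, possibly with repetitions, such that $s\in A$ if and only if, for some $r\in I$, one has $(s,r)\in D_j$ for infinitely many $j$.*

**Proof.** The set $A$ is the projection of a closed subset of $I\times(I\setminus\mathbb Q)$ [15, §14]. It is therefore the projection of a set $G=\bigcap_kU_k$, where $U_1\supset U_2\supset\cdots$ are relatively open in $I^2$.

The maximal closed dyadic squares contained in $U_k$ cover $U_k$ and have disjoint interiors. Hence each point of $U_k$ lies in at least one and at most four of them. List these squares for all $k$. A point occurs in infinitely many entries exactly when it lies in infinitely many $U_k$, that is, in $G$. ∎

**Proposition 1** *There is a rule with $m=q=7$ having the following property. For every analytic $A\subset I$ there is $c\in I$ such that, for every $s\in I$, a chain starts from $(s,c,0,\dots,0)$, and a positive chain starts there if and only if $s\in A$.*

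**Proof.** Write $\xi=(s,c,r,u_1,u_2,\epsilon,b)$, and let $\xi^+$ denote its successor. Each polytope carries a letter $\delta\in\{0,\dots,5\}$. It is defined by $\xi,\xi^+\in I^7$, by

$$s^+=s,\qquad c^+=11c-2\delta,$$

and by the constraints in the following table.

| Letter | Further constraints |
|---|---|
| $\delta=d_1+2d_2$, where $d\in\{0,1\}^2$ | $r^+=r,\ \ u^+=(u+d)/2,\ \ \epsilon^+=\epsilon/2,\ \ b^+=2b$ |
| $4$ (pass) | $r^+=r,\ \ u^+=0,\ \ \epsilon^+=1,\ \ b^+=2b$ |
| $4$ (hit) | $r^+=r,\ \ u^+=0,\ \ \epsilon^+=1,\ \ (s,r)\in u+[0,\epsilon]^2$ |
| $5$ | $u^+=0,\ \ \epsilon^+=1$ |

The letter $\delta$ can be used only when $c\in[2\delta/11,(2\delta+1)/11]$, and these intervals are disjoint. Consequently, if the initial value is $c=\sum_{\nu\ge0}2\delta_\nu11^{-\nu-1}$, every chain uses the letters $\delta_0,\delta_1,\dots$ in this order.

A dyadic square has the form $\sum_{i=1}^k2^{-i}d^{(i)}+[0,2^{-k}]^2$, with $d^{(i)}\in\{0,1\}^2$. Its *word* consists of the letters for $d^{(k)},\dots,d^{(1)}$, followed by $4$. If the word is read starting from $u=0$, $\epsilon=1$, then $u+[0,\epsilon]^2$ equals the square when the letter $4$ is reached.

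Take the squares of Lemma 1. Let $\delta_0=5$, and follow it by the words of $D_1,D_2,\dots$. If the list is finite, finish with infinitely many zeros. This defines $c$.

Choosing $b=0$ at the first step and always passing gives a chain. In any chain, $r$ is chosen at the first step and then stays constant. A hit at the end of the $j$th word is possible exactly when $(s,r)\in D_j$.

If a chain has only finitely many hits, then $b$ eventually doubles at every step. Since $b\le1$, it must vanish. A positive chain therefore has infinitely many hits, and $s\in A$.

Conversely, suppose that $(s,r)\in D_j$ for infinitely many $j$. Choose this $r$ and hit whenever possible. At the first step and at each hit, $b^+$ is unrestricted in $I$. Set it equal to $2^{-k}$, where $k$ is the number of steps before the next hit. This gives a positive chain. ∎

**Proposition 2** *There are a rule and a computable sequence of rational points $\xi_e$ such that a chain starts from every $\xi_e$, and the set of $e$ for which a positive chain starts from $\xi_e$ is $\Sigma^1_1$-complete.*

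**Proof.** By Kleene's normal form [19, Ch. 16], there is a decidable relation $T$ for which

$$S=\{e:\ \text{some } f\in\mathbb N^{\mathbb N}\text{ has }(e,f|_k)\in T\text{ for all }k\}$$

is $\Sigma^1_1$-complete. Counter machines compute all recursive functions using increments and instructions that test for zero and otherwise decrement [16]. Allow in addition a *guess*, which adds an arbitrary natural number to a counter.

Take a machine that, on input $e$, successively guesses $f(0),f(1),\dots$ and halts as soon as an initial segment fails the test $T$. It has an infinite run exactly when $e\in S$. We arrange that its first instruction increments an otherwise unused counter and that its second is a guess.

Use one coordinate of $\xi$ for the machine state, with distinct rational labels in $I$. Represent each counter value $k$ by a coordinate $\rho=2^{-k}$, and add a last coordinate $b$. Every ordinary transition gives a polytope that specifies the old and new states, copies the unaffected counters, and leaves $b^+\in I$ free. On the affected counter it imposes

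- $\rho^+=\rho/2$ for an increment;
- $\rho^+=\rho=1$ for the zero branch;
- $\rho^+=2\rho$ for a decrement, which is possible only if $\rho\le\frac12$.

A guess gives two polytopes. One stays in the same state and imposes $\rho^+=\rho/2$ and $b^+=2b$, copying the other counters. The other moves to the next state, copies all counters, and leaves $b^+$ free. Halting states have no successor.

Let $\xi_e$ represent the initial configuration, with $b=0$. A chain always exists: keep $b=0$ and stay forever in the first guess. A positive chain cannot stay forever in a guess, so it describes an infinite run. Conversely, an infinite run gives a positive chain if $b>0$ is chosen small enough on entering each guess. ∎

## 3 A Polyhedral Clock

For integers $k$, put

$$t_k=1-2^{-k},\qquad T_k=[t_k,t_{k+1}],\qquad \tau_k=|T_k|=2^{-k-1}.$$

The next result replaces a cyclic schedule of constraints by a single convex, autonomous constraint.

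**Proposition 3** *Let $N\ge3$, and let $Q_0,\dots,Q_{N-1}$ be nonempty rational polytopes in $\mathbb R^d\times\mathbb R^d$. There are a rational polytope $P\subset\mathbb R^{2N+d}\times\mathbb R^{2N+d}$ and a Lipschitz arc $(h^*,v^*)$ in $\mathbb R^{2N}$, rational at $t=0$ and zero at $t=1$, with the following property. An arc $\gamma=(h,v,\chi)$ with $(h,v)(0)=(h^*,v^*)(0)$ satisfies $(\gamma,\dot\gamma)\in P$ a.e. if and only if $(h,v)=(h^*,v^*)$ and*

$$(\chi,\dot\chi)\in Q_{k\bmod N}\quad\text{a.e. on }T_k,\qquad k=0,1,\dots. \tag{5}$$

**Proof.** For $k\ge0$, let $B_k$ be the $C^1$ function that vanishes before $T_{k-2}$ and has second derivative $\frac18,-\frac34,1$ on $T_{k-2},T_{k-1},T_k$ respectively, and zero afterwards. With $\tau=\tau_k$, these intervals have lengths $4\tau,2\tau,\tau$. At their successive endpoints, $(B_k,\dot B_k)$ takes the values

$$(0,0),\qquad(\tau^2,\tau/2),\qquad(\tau^2/2,-\tau),\qquad(0,0). \tag{6}$$

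Thus $B_k$ vanishes after $T_k$. It increases on the first interval, is concave on the second, and equals $(t_{k+1}-t)^2/2$ on the third. We obtain $0\le B_k\le2\tau^2$ and $|\dot B_k|\le\tau$.

Index the coordinates by $j\in\mathbb Z/N\mathbb Z$, and set, on $[0,1]$,

$$h_j^*=\sum_{k\ge0,\ k\equiv j}B_k,\qquad v^*=\dot h^*.$$

The supports in each sum do not overlap. Let $\kappa_0=1$, $\kappa_1=-\frac34$, $\kappa_2=\frac18$, and $\kappa_j=0$ for the other residues. Then $\dot v^*_j=\kappa_{j-k}$ on $T_k$. The arc $(h^*,v^*)$ is Lipschitz, is rational at $0$ by (6), and tends to zero at $1$.

Treating the dotted symbols as independent coordinates, define $P_i$ by

$$0\le h_j\le1,\quad |v_j|\le1,\quad \dot h_j=v_j,\quad \dot v_j=\kappa_{j-i}\quad\text{for all }j,\qquad(\chi,\dot\chi)\in Q_i .$$

Put $P=\operatorname{conv}(P_0\cup\dots\cup P_{N-1})$. The "if" assertion is immediate.

For the converse, note that $h\ge0$, $\dot h=v$ and $\dot v_i\le1$ throughout $P$. Equality $\dot v_i=1$ holds exactly on $P_i$. Suppose that $(h,v)$ agrees with $(h^*,v^*)$ at $t_k$, and let $i=k\bmod N$. By (6),

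$$0\le h_i(t_{k+1})=\frac{\tau_k^2}{2}-\tau_k^2+\int_{T_k}(t_{k+1}-t)\dot v_i\,dt=\int_{T_k}(t_{k+1}-t)(\dot v_i-1)\,dt .$$

Hence $\dot v_i=1$, and so $(\gamma,\dot\gamma)\in P_i$, a.e. on $T_k$. This gives (5) on $T_k$ and shows that $(h,v)=(h^*,v^*)$ there. Induction on $k$ finishes the proof. ∎

## 4 An Auxiliary Problem: Switching Solutions

Given a polytope $P\subset\mathbb R^{n-1}\times\mathbb R^{n-1}$ and a point $a'$, the auxiliary problem asks for an arc $\gamma$ with

$$(\gamma,\dot\gamma)\in P\ \text{ a.e.},\qquad\gamma(0)=a',\qquad\gamma(1)=0. \tag{7}$$

Denote the last coordinate of $\gamma$ by $\eta$. We call a solution *switching* if $|\dot\eta|=1$ a.e.

**Theorem 4** *Let $\Gamma$ be a rule and $n=3q+2m+9$. There are a rational polytope $P$ and a rational affine map $\xi\mapsto a'(\xi)$, with last coordinate zero, such that for all $\xi\in I^m$:*

*(a) if a chain starts from $\xi$, then (7) has a solution with $\dot\eta\in\{-1,0,1\}$ a.e.;*

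*(b) problem (7) has a switching solution if and only if a positive chain starts from $\xi$.*

**Proof.** We give the construction and then pass in each direction between chains and solutions.

**Step 1 – Construction.** Put $N=q+3$ and $\lambda=2^{-N}$. Let

$$\chi=(z,\omega,\mu,\eta),\qquad z=(z_0,\dots,z_m)\in\mathbb R^{m+1},\quad\omega\in\mathbb R^m,\quad\mu\in\mathbb R^q,\quad\eta\in\mathbb R.$$

Let $K$ be the rational polyhedral cone of all sums

$$(z,\omega,\mu)=\sum_{i=1}^q\mu_i\,(1,\xi_{(i)},\xi_{(i)}^+,e_i),\qquad\mu_i\ge0,\quad(\xi_{(i)},\xi_{(i)}^+)\in\Gamma_i, \tag{8}$$

where $e_i$ is the $i$th unit vector of $\mathbb R^q$. Every $Q_i$ includes the bounds $|\chi|_\infty\le1$, $|\dot\chi|_\infty\le2^{N+1}$ and $|\dot\eta|\le1$. Its remaining constraints are as follows.

| Phase | Constraints |
|---|---|
| $0$ | $\dot z=0$ |
| $i=1,\dots,q$ | $(\dot z,\dot\omega,\dot\mu)=0,\ \ (z,\omega,\mu)\in K,\ \ 2\mu_i\le1+\dot\eta,\ \ 2(z_0-\mu_i)\le1-\dot\eta$ |
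| $q+1$ | $(\dot\omega,\dot\mu)=0$ |
| $q+2$ | $(\dot z,\dot\omega,\dot\mu)=0,\ \ z=\lambda(\sum_i\mu_i,\omega),\ \ -z_m\le\eta\le z_m$ |

Each $Q_i$ contains the origin. Take $P$ from Proposition 3. The dimension of $\gamma=(h,v,\chi)$ is $2N+2m+q+2=n-1$. The point $a'(\xi)$ is given by

$$(h,v)=(h^*,v^*)(0),\qquad z=(1,\xi),\qquad(\omega,\mu,\eta)=0.$$

By Proposition 3, it suffices to study arcs $\chi$ satisfying (5), with this initial value and with $\chi(1)=0$.

We call $T_{N\nu+j}$, for $0\le j<N$, *phase $j$ of stage $\nu$*. With $\theta=\lambda^\nu$, its length is $2^{-j-1}\theta$.

**Step 2 – From chains to solutions.** Let $(\xi^\nu)$ be a chain. We arrange that $z=\theta(1,\xi^\nu)$ and $\eta=0$ at the beginning of stage $\nu$. Choose $i_*$ with $(\xi^\nu,\xi^{\nu+1})\in\Gamma_{i_*}$.

In phase $0$, move $(\omega,\mu)$ at constant velocity to $\theta(\xi^{\nu+1},e_{i_*})$. The old and new entries lie in $[0,\theta/\lambda]$, so each coordinate has speed at most $2^{N+1}$. In phase $q+1$, move $z$ at constant velocity to $\lambda\theta(1,\xi^{\nu+1})$. Each coordinate then has speed at most $2^{N-1}$. At all other times keep these variables fixed.

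It remains to define $\eta$. Put $\dot\eta=1$ in phase $i_*$, and $\dot\eta=-1$ in the other phases among $1,\dots,q$. Since $\theta\le1$, the two inequalities for these phases hold. Together these phases are shorter than phase $0$. We can therefore choose $\dot\eta=\pm1$ in phase $0$ so that $\eta=0$ at the end of phase $q$.

In phase $q+1$, let $\dot\eta$ equal $1$ for the first half and $-1$ for the second. In phase $q+2$ we have $z_m=\lambda\theta\xi^{\nu+1}_m$. If this is positive, let $\eta$ be a sawtooth with slopes $\pm1$, zero endpoint values, and height at most $z_m$. Otherwise let $\eta=0$.

All the constraints hold. During stage $\nu$ we have $|\chi|_\infty\le\min\{1,\lambda^{\nu-1}\}$, so $\chi$ extends to a Lipschitz arc with $\chi(1)=0$. This proves (a). If the chain is positive, the solution is switching.

**Step 3 – From switching solutions to chains.** Take a switching solution, and suppose that $z=\theta(1,\xi^\nu)$ at the beginning of stage $\nu$. This is true for $\nu=0$. The value of $z$ persists through phase $q$, and $(\omega,\mu)$ is constant throughout phases $1,\dots,q$. By (8), $\mu\ge0$ and $\sum_i\mu_i=\theta$.

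At almost every time of phase $i$, either $\dot\eta=-1$, which gives $\mu_i\le0$, or $\dot\eta=1$, which gives $\mu_i\ge\theta$. Thus $\mu=\theta e_{i_*}$ for a single index $i_*$. Now (8) yields

$$\omega=\theta\xi^{\nu+1}\quad\text{for some }\xi^{\nu+1}\text{ with }(\xi^\nu,\xi^{\nu+1})\in\Gamma_{i_*}.$$

The pair $(\omega,\mu)$ stays fixed for the rest of the stage. Hence $z=\lambda\theta(1,\xi^{\nu+1})$ throughout phase $q+2$, which continues the induction.

If $\xi^{\nu+1}_m$ were zero, then $\eta$ would vanish throughout that phase, contradicting $|\dot\eta|=1$ a.e. The chain is therefore positive. ∎

## 5 The Auxiliary Problem: Two Variational Forms

We first show that the conditions of [14] are sufficient for Lagrangians such as (4). The argument is the verification method of convex analysis [18], with (3) accounting for the nonconvex term.

**Lemma 2** *Let $L(x,y)=F(x,y')+G(y_n)$, where $F$ is finite, convex and nonnegative, and $G$ is continuous and nonnegative. Then every extremal of $\mathcal B(a)$ is a global minimizer.*

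**Proof.** Freezing $y_n$ shows that a proximal subgradient $(w,p)$ of $L$ gives a proximal subgradient $(w,p')$ of $F$. The latter is a subgradient in the sense of convex analysis. This conclusion survives limits, and also convex combinations in $w$. Thus (2) implies $(\dot p,p')\in\partial F(x_*,\dot x_*')$ a.e.

Taking $y'=\dot x_*'$ in (3) gives

$$G(y_n)\ge G(\dot x_{*n})+p_n(y_n-\dot x_{*n})\quad\text{for all }y_n.$$

Add this to the subgradient inequality for $F$. For every admissible $x$ we get

$$L(x,\dot x)\ge L(x_*,\dot x_*)+\frac d{dt}\langle p,x-x_*\rangle\quad\text{a.e.}$$

The last term has integral zero. ∎

Let $P$ be as in Theorem 4, and let

$$\hat P=\{\alpha(\pi,1):\ \alpha\ge0,\ \pi\in P\}$$

be the polyhedral cone over it. Write $\operatorname{dist}$ for distance in the $\ell_1$ norm, and define

$$L(x,y)=\operatorname{dist}((x',y'),P)+|x_n-x_{n-1}|+g(y_n), \tag{9}$$

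$$\hat L(x,y)=\operatorname{dist}((x',y',x_n),\hat P)+|y_n|+\big||y_{n-1}|-x_n\big|. \tag{10}$$

By linear programming duality, each distance is a maximum of finitely many rational affine functions. Both Lagrangians are therefore piecewise linear. The first has the form (4), and the second is positively homogeneous. Put $a(\xi)=(a'(\xi),0)$.

**Theorem 5** *For the Lagrangian (9) and any $a$, the extremals of $\mathcal B(a)$, its local minimizers in $W^1_1$, and its global minimizers coincide. If a chain starts from $\xi$ and $a=a(\xi)$, then:*

*(a) $\mathcal B(a)$ has infimum zero, its relaxed problem has a minimizer, and it has a weak minimizer satisfying (2);*

*(b) $\mathcal B(a)$ has a global minimizer if and only if a positive chain starts from $\xi$;*

*(c) zero minimizes $\hat J_a$ globally. It is the only global minimizer if no positive chain starts from $\xi$, and otherwise it is not a strict weak minimizer.*

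**Proof.** A global minimizer is a local one. A local minimizer is an extremal by the theorem of Ioffe and Rockafellar, applied with $l$ the indicator of $\{(a,0)\}$. An extremal is a global minimizer by Lemma 2.

(a) Take $\gamma$ from Theorem 4(a). Since $|\dot\eta|\le1$, for each integer $k\ge1$ there is an arc $\zeta$ with slopes $\pm1$ that agrees with $\eta$ at all multiples of $1/k$. The arc $(\gamma,\zeta)$ is admissible and has cost $\int|\zeta-\eta|\le2/k$. As $L\ge0$, the infimum is zero.

The arc $x_*=(\gamma,\eta)$ is also admissible, and the first two terms of (9) vanish along it. The convex hull of $g$ is $\max\{|v|-1,0\}$, so $x_*$ has relaxed cost zero and solves the relaxed problem.

Each of the values $-1,0,1$ minimizes $g$ within distance $\frac12$ of itself. Hence, for almost every $t$,

$$L(x,y)\ge L(x_*(t),\dot x_*(t))\quad\text{whenever }|y-\dot x_*(t)|\le\tfrac12.$$

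Thus $x_*$ is a weak minimizer and satisfies (2) with $p=0$.

(b) By (a), a global minimizer is an admissible arc of zero cost. By (9), these are exactly the arcs $(\gamma,\eta)$ with $\gamma$ a switching solution of (7). Apply Theorem 4(b).

(c) We have $\hat J_a\ge0=\hat J_a(0)$. An arc $x$ has zero cost exactly when $x_n$ is a constant $\alpha\ge0$ and

$$(x',\dot x')\in\alpha P,\quad|\dot x_{n-1}|=\alpha\ \text{ a.e.},\qquad x'(0)=\alpha a',\quad x'(1)=0.$$

If $\alpha=0$, then $x=0$. If $\alpha>0$, these relations say that $x'/\alpha$ is a switching solution of (7). When there is no such solution, zero is the only global minimizer. When there is one, say $\gamma$, it is Lipschitz, and the nonzero minimizers $\alpha(\gamma,1)$ tend to zero uniformly with their derivatives as $\alpha\downarrow0$. Theorem 4(b) finishes the proof. ∎

We close the section with the matching upper bound.

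**Proposition 4** *If $L$ is globally Lipschitz, the set of $a$ for which $\mathcal B(a)$ has an extremal is analytic.*

**Proof.** The mapping $\partial L$ is bounded and has closed graph. By Carathéodory's theorem, the values $(x_*,\dot x_*,p,\dot p)\in\mathbb R^{4n}$ satisfying (2) form a closed set. So do those satisfying (3).

Convergence in $W^1_1$ implies, along a subsequence, almost everywhere convergence of derivatives. The pairs $(x_*,p)$ that satisfy (2), (3) and $x_*(1)=0$ therefore form a closed subset of the Polish space $W^1_1\times W^1_1$. The set in question is its image under the continuous map $(x_*,p)\mapsto x_*(0)$. ∎

## 6 Proofs of the Main Results

**Theorems 1 and 2.** Apply Theorem 5 to the rule of Proposition 1, with $\xi=(s,c,0,\dots,0)$. Here $n=3\cdot7+2\cdot7+9=44$. The rule, and hence $L$, $\hat L$ and the map $a$, do not depend on $A$. A chain starts from $\xi$ for every $s$, and a positive one does so exactly when $s\in A$. All the assertions follow. ∎

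**Theorem 3.** Apply Theorem 5 to the rule of Proposition 2, with $a_e=a(\xi_e)$. The set in (a) is the $\Sigma^1_1$-complete set $S$, and the set in (b) is its complement. ∎

**Corollary 1.** A condition as in (a) is solvable exactly when $s\in A$.

For a map as in (b), we would have

$$A=\Big\{s:\ x_s(0)=a(s,c),\ \ x_s(1)=0,\ \ \int_0^1L(x_s,\dot x_s)\,dt=0\Big\}.$$

The endpoint values and the integral are continuous on $W^1_1$, so $A$ would be Borel.

For a set $B$ as in (c), the projection onto $[0,1]$ would be $A$. The Arsenin–Kunugui theorem [15, Theorem 18.18] states that a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection. This again contradicts the choice of $A$. ∎

## 7 Examples

The first example shows the source of noncompactness in the construction. The second shows that neither corners nor linear growth are responsible for the non-Borel solvability set.

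**Example 1.** Let $n=1$, $s\ge0$ and

$$L(x,y)=\max\{|x|-s,0\}+g(y),\qquad x(0)=x(1)=0.$$

Fine sawteeth show that the infimum is zero. If $s>0$, a sawtooth of height at most $s$ attains it. If $s=0$, it is not attained, and by Lemma 2 there is no extremal.

For $s=0$ the zero arc is still a weak minimizer and satisfies (2) with $p=0$. It violates (3) for every $p$, because $g(0)>\frac12(g(1)+g(-1))$. The Weierstrass condition thus turns closed constraints into the strict inequality $s>0$. Phase $q+2$ in Section 4 repeats this once in every stage.

**Example 2.** Keep $P$ and $a(s,c)$ from Theorem 1. Using Euclidean distance, put

$$L(x,y)=\operatorname{dist}_2((x',y'),P)^2+(x_n-x_{n-1})^2+(y_n^2-1)^2.$$

This Lagrangian is semialgebraic and continuously differentiable, and satisfies $L\ge\frac12|y|^2-C$ for some constant $C$. Condition (2) is now the classical Euler equation.

The arcs of zero cost are the same as for (9). The arcs $(\gamma,\zeta)$ in the proof of Theorem 5(a) again show that the infimum is zero. An arc of zero cost is an extremal with $p=0$, and Lemma 2 gives the converse. Therefore statements (a), (c) and (d) of Theorem 1 remain equivalent. The Euler equation alone is solved for every $s$ by $(\gamma,\eta)$ with $p=0$, since the derivative of $(v^2-1)^2$ vanishes at $-1,0,1$.

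We have made no attempt to minimize the dimension. In particular, the results leave open what can happen for scalar or planar piecewise linear problems.

## References

[1] R. Alur and T. A. Henzinger, A really temporal logic, J. ACM **41**, 181–204 (1994).

[2] K. R. Apt and G. D. Plotkin, Countable nondeterminism and random assignment, J. ACM **33**, 724–767 (1986).

[3] E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, J. Comput. System Sci. **57**, 389–398 (1998).

[4] E. Balas, Disjunctive programming, Ann. Discrete Math. **5**, 3–51 (1979).

[5] V. D. Blondel and J. N. Tsitsiklis, A survey of computational complexity results in systems and control, Automatica **36**, 1249–1274 (2000).

[6] O. Bournez, Achilles and the tortoise climbing up the hyper-arithmetical hierarchy, Theoret. Comput. Sci. **210**, 21–71 (1999).

[7] T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin and J. Worrell, On reachability for hybrid automata over bounded time, arXiv:1104.5335 (2011).

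[8] A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, Ann. Inst. H. Poincaré Anal. Non Linéaire **7**, 97–106 (1990).

[9] F. H. Clarke, Necessary Conditions in Dynamic Optimization, Mem. Amer. Math. Soc. **173**, no. 816 (2005).

[10] M. Dantam and A. Pouly, On the decidability of reachability in continuous time linear time-invariant systems, arXiv:2006.09132 (2020).

[11] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, On the decidability of reachability in linear time-invariant systems, arXiv:1802.06575 (2018).

[12] D. Harel, Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, J. ACM **33**, 224–248 (1986).

[13] A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, Trans. Amer. Math. Soc. **349**, 2871–2900 (1997).

[14] A. D. Ioffe and R. T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, Calc. Var. Partial Differential Equations **4**, 59–87 (1996).

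[15] A. S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[16] M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

[17] H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, J. Optim. Theory Appl. **31**, 85–99 (1980).

[18] R. T. Rockafellar, Conjugate convex functions in optimal control and the calculus of variations, J. Math. Anal. Appl. **32**, 174–222 (1970).

[19] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, New York, 1967.

[20] R. B. Vinter and H. Zheng, The extended Euler–Lagrange condition for nonconvex variational problems, SIAM J. Control Optim. **35**, 56–77 (1997).

[21] L. C. Young, Lectures on the Calculus of Variations and Optimal Control Theory, Saunders, Philadelphia, 1969.
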